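# The Price of Reusing an Option: Near-Tight Sample Complexity with Realizable Abstractions

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical Reinforcement Learning (HRL) aims to solve each subtask once and to reuse the solution whenever the subtask recurs. With the Realizable Abstractions of Cipollone, Iocchi and Leonetti, the costs of learning the subtasks add up, provided that learning one option never invalidates another. We ask what reuse costs without this proviso, and we show that the costs multiply. Let $H$ be the effective horizon and let $d$ be the sum, over the blocks of the abstraction, of the VC dimensions of the option classes. With two ground actions, learning a near-optimal policy of options takes $H^{d-o(1)}$ samples in the worst case. This holds even if the abstraction is exact and every block is a one-step threshold problem. We give an algorithm that needs $H^{d+O(1)}$ samples for all option classes. More generally, keeping the options fixed for $r$ steps at a time costs $r^d$ samples, up to logarithms and a fixed polynomial. If the blocks are only assumed to be learnable, no finite sample size suffices unless the controller has $\Omega(H)$ memory states.

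## 1 Introduction

The appeal of HRL rests on decomposition and reuse. A large Markov Decision Process (MDP) is split into blocks that are easy to solve, and the option learned for a block serves at every visit. Realizable Abstractions (Cipollone et al., 2025) make both ideas precise. An abstract model describes what can be achieved in each block, and a near-optimal policy exists in the form of a *policy of options*, which holds one option for each pair of consecutive blocks. The associated algorithm, RARL, learns such a policy at a cost linear in the cost of learning one block.

Reuse, however, creates a circular dependency. An option is trained on a distribution of entry states, and this distribution depends on how the options behaved earlier in the episode. The analysis of RARL excludes the problem through a stability assumption (Assumption 3 in that paper), which says that an option stays valid when others are added. One can also avoid the circularity by giving up reuse and training a new rule for each time step. This leaves a basic question: *how many samples does it cost to insist on using the same option again?*

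We find that the cost is exponential in the number of blocks. Suppose that there are $\bar S$ blocks, and that the optimal option of each is given by one real threshold. A block can then be learned from any entry distribution with $\tilde O(1/\varepsilon)$ samples, and a time-dependent policy can be learned with polynomially many. Yet a policy of options can require about $H^{\bar S}$ samples, and essentially this many suffice. The obstacle is statistical, since an optimal policy of options exists.

**Summary of contributions.** We prove a lower bound of about $r^d$ for policies that keep their options for $r$ steps (Theorem 1). Hence no algorithm that returns a policy of options has a guarantee like that of RARL once stability is dropped. We show that learnability of the blocks alone gives no finite bound, even for controllers with memory (Theorem 2). Finally, we give an algorithm whose exponent matches the lower bound up to an additive constant, for all VC classes and stochastic dynamics (Theorem 4).

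### Related work

**HRL theory.** Wen et al. (2020) and Jonsson et al. (2026) give conditions under which hierarchical learning is efficient. Jothimurugan et al. (2021) address shifting entry distributions by alternating between planning and retraining. The closest work is Cipollone et al. (2025), whose definitions we adopt. Our lower bounds do not contradict their theorem. They show that its stability assumption is essential.

**Stationary and time-dependent policies.** Forward training (Ross & Bagnell, 2010) learns one rule per time step, and Viano et al. (2026) also proceed layer by layer. DAgger and AggreVaTe (Ross et al., 2011; Ross & Bagnell, 2014) return stationary policies but need a no-regret learner, which does not exist for real thresholds (Littlestone, 1988). Importance sampling handles VC classes at a cost exponential in the horizon (Kearns et al., 1999). Scherrer & Lesner (2012) show that time dependence saves one factor of $H$ in error propagation. Lower bounds for policy search (Jia et al., 2023; Li, 2026) concern finding any good policy, which is easy in our instances. To our knowledge, neither a superpolynomial sample cost of stationarity nor a bound of the form $H^{O(d)}$ has been published for this setting.

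**Shattering and abstention.** Measuring progress by shattered tuples is an idea of Hanneke (2012). Our rule for choosing actions adapts the abstention rule of Goel et al. (2023), developed further by Blanchard et al. (2026). Those works have one fixed underlying distribution, as does learning with several correct answers (Hanneke et al., 2026). Here the distribution is produced by the policy being learned. We handle this with a recursion on tuple length, loosely resembling the multidimensional search of Megiddo (1984).

## 2 Preliminaries

**Decision processes.** An MDP $\mathbf M=\langle\mathcal S,\mathcal A,T,R,\gamma\rangle$ has initial distribution $\mu$ and rewards in $[0,1]$. The sets $\mathcal S$ and $\mathcal A$ are finite, but no bound will depend on $|\mathcal S|$. We write $H=1/(1-\gamma)$ and assume $H\ge2$. Learning is online, and a *sample* is one reset to $\mu$ or one transition. Define
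$$\operatorname{gap}(\pi)=(V^*_\mu-V^\pi_\mu)/H,\qquad \Delta(s,a)=V^*(s)-Q^*(s,a)\in[0,H].$$
The performance difference lemma (Kakade & Langford, 2002) gives, for every policy and every integer $\Lambda\ge1$,
$$\operatorname{gap}(\pi)\le\max_{t<\Lambda}\mathbb E^\pi\Delta(s_t,a_t)+\gamma^\Lambda.\tag{1}$$

**Options.** A map $\phi:\mathcal S\to\bar{\mathcal S}$ partitions the states into $\bar S$ *blocks*. The set $\mathcal E_{\bar s_p\bar s}$ contains the states of block $\bar s$ that are reachable in one step from another block $\bar s_p$. An *option* $o$ is a possibly randomized map from a block to actions. It runs until the time $\tau$ at which the block is left. Its value and exit occupancies from a state $s$ are
$$V^o(s)=\mathbb E\sum_{t<\tau}\gamma^tR(s_t,a_t),\qquad h^o(\bar s'\mid s)=(1-\gamma)\,\mathbb E\big[\gamma^\tau\,\mathbb I(\phi(s_\tau)=\bar s')\big].$$
A *policy of options* assigns one option to each pair $\bar s_p\bar s$. A dummy predecessor is used at the start of an episode.

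**Realizable Abstractions.** An abstraction consists of $\phi$ and a second-order MDP on $\bar{\mathcal S}$ with discount $\bar\gamma\le\gamma$. Start this process at $\bar s_p\bar s$ and repeat the action $\bar a$ until the time $\tau$ at which it leaves $\bar s$. Let $\tilde V_{\bar s_p\bar s\bar a}$ be the expected $\bar\gamma$-discounted reward collected, and let $\tilde h_{\bar s_p\bar s\bar a}(\bar s')=(1-\gamma)\mathbb E[\bar\gamma^\tau\mathbb I(\bar s_\tau=\bar s')]$. The following inequalities range over all $s\in\mathcal E_{\bar s_p\bar s}$ and $\bar s'\neq\bar s$.

- The abstraction is *$(\alpha,\beta)$-realizable* if each $(\bar s_p\bar s,\bar a)$ has an option with $\tilde V_{\bar s_p\bar s\bar a}-V^o(s)\le\alpha H$ and $\tilde h_{\bar s_p\bar s\bar a}(\bar s')-h^o(\bar s'\mid s)\le\beta$.
- It is *admissible* if each pair $\bar s_p\bar s$ and option $o$ have an action $\bar a$ with $\tilde V_{\bar s_p\bar s\bar a}\ge V^o(s)$ and $\tilde h_{\bar s_p\bar s\bar a}(\bar s')\ge h^o(\bar s'\mid s)$.

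**Shattering.** A class $\mathcal C$ of maps $\mathcal S\to\{0,1\}$ *shatters* a $k$-tuple of states if it realizes all $2^k$ patterns on it. It shatters the empty tuple exactly when it is nonempty. For a multiset $\mathcal T$ of tuples, $\operatorname{sh}(\mathcal C,\mathcal T)$ counts the shattered members. We write $\mathcal C^{x\to a}=\{\pi\in\mathcal C:\pi(x)=a\}$.

## 3 The Cost of Reuse

We measure reuse by how long the options stay fixed.

**Definition 1.** A policy has *reuse time* $r$ if there are policies of options $\Omega_0,\Omega_1,\dots$ such that $\Omega_j$ chooses the actions at times $jr,\dots,(j+1)r-1$.

A single policy of options corresponds to $r=\infty$, and it also has every finite reuse time. The definition restricts only the output of a learner, which may behave arbitrarily during training.

The learner knows a family $\mathfrak F$ that contains the ground MDP. We consider three assumptions on this family.

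**Assumption A (abstraction).** A known abstraction is admissible and $(\alpha,\beta)$-realizable for every member of $\mathfrak F$. We write $e=\alpha H^2+\beta\bar SH^3$.

**Assumption B (learnable blocks).** There is an algorithm, the *realizer*, with the following property. Take any member of $\mathfrak F$, any block, any distribution $\nu$ on that block, and exit payoffs $y:\bar{\mathcal S}\to[0,H]$. From at most $f(\zeta,\delta)$ samples of the block started at $\nu$, with probability at least $1-\delta$, it returns an option that maximizes $\mathbb E_{s\sim\nu}[V^o(s)+\gamma^\tau y(\phi(s_\tau))]$ up to $\zeta$. We take $f\ge1$.

**Assumption C (option classes).** We have $\mathcal A=\{0,1\}$. Each block has a known class $\Pi_{\bar s}$ of deterministic options, of VC dimension $d_{\bar s}$. Their product $\Pi$ contains a policy $\pi^*$ that is optimal from every state.

The class $\Pi$ has VC dimension $d=\sum_{\bar s}d_{\bar s}$. Assumption B is the unconstrained form of the PAC assumption that RARL makes on its block solver. In our lower bounds all options of a block have the same exit occupancies, so RARL's constrained problem is solved at the same cost.

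**Theorem 1.** *There is a universal constant $C$ with the following property. Let $\bar S\ge2$, let the integers $d_{\bar s}\ge0$ have sum $d\ge1$, and let $2\le r\le H$ be an integer such that*
$$B=\left\lfloor\frac{r}{C\,\bar S\,d^2\ln^2r}\right\rfloor\ge2.$$
*There is a family satisfying Assumptions A–C, with one abstract action, $\alpha=\beta=0$ and $f(\zeta,\delta)=O\big((d\ln\frac2\zeta+\ln\frac1\delta)/\zeta\big)$, on which the following holds. Every learner that uses fewer than $B^d$ samples and returns a policy with reuse time $r$ has, on some member of the family,*
$$\mathbb E\operatorname{gap}\ge\frac1{128\,\bar S}.$$
*This holds even if the returned options are randomized and lie outside $\Pi$, and even if the learner is told $Q^*(s,\cdot)$ at every state visited in training.*

All proofs are in the appendices. Taking $r=\lfloor H\rfloor$ gives two consequences for policies of options.

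- With one threshold per block, the cost is at least $\lfloor r/(C\bar S^3\ln^2r)\rfloor^{\bar S}$.
- With two blocks and $d$ of order $\sqrt H/\ln H$, constant accuracy costs $2^{\Omega(\sqrt H/\ln H)}$ samples.

In the construction, the environment first quizzes the options at no cost until it finds something they do not know. It then asks that question repeatedly with reward at stake. A time-dependent policy can fail an easy quiz question on purpose and answer it correctly later. A reused option cannot tell the two phases apart. Each threshold serves as one digit of a counter in base $B$, so a short quiz locates the learner's progress among $B^d$ stages. Each round of training advances the counter by at most one.

Assumption B is not enough on its own, even if we allow some memory. A *$k$-state controller* holds $k$ randomized maps from states to actions. Before each state is revealed, it selects one of them by an arbitrary rule based on the past. This includes every finite-state controller with $k$ memory states.

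**Theorem 2.** *For all $n,k\ge1$ there is a family, with a finite action set, that satisfies Assumptions A and B with two blocks, one abstract action, $\alpha=\beta=0$ and $f(\zeta,\delta)=2\lceil\ln(1/\delta)/\zeta\rceil$, and has the following property. Every learner that uses $n$ samples and returns a $k$-state controller has $\mathbb E\operatorname{gap}\ge\gamma^{8k}/8$ on some member.*

The bound does not improve with $n$. Reaching a small gap $\varepsilon$ therefore requires $k=\Omega(H\ln(1/\varepsilon))$.

## 4 An Algorithm with the Matching Exponent

The abstraction and the realizer enter the algorithm through one subroutine. For a distribution $D$ on states, let $\operatorname{Err}_D(\pi)=\mathbb E_{x\sim D}\Delta(x,\pi(x))$.

**Lemma 3.** *Let Assumptions A–C hold with $e\le\zeta<1$. Let $D$ be the law of $s_t$ under a given policy. There is a procedure $\mathrm{Test}(D)$ that returns a function $\widehat{\operatorname{Err}}$ on maps $\mathcal S\to\{0,1\}$ such that, for any fixed map $\sigma$, with probability at least $1-\delta_0$,*
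$$|\widehat{\operatorname{Err}}(\pi)-\operatorname{Err}_D(\pi)|\le18\zeta\quad\text{for all }\pi\in\Pi\cup\{\sigma\}.$$
*With $f_0=f(\zeta,\delta_0/(4\bar S))$, it uses a fixed number*
$$q=O\Big(\frac{H\bar S}{\zeta}\Big(f_0+\ln\frac{2\bar S}{\delta_0}\Big)+\frac{H^2}{\zeta^2}\Big(d+\ln\frac2{\delta_0}\Big)\Big)$$
*of episodes, and $O(q\,(t+H\ln(H/\zeta)))$ samples.*

This lemma gives the baseline without reuse, which is forward training. For $t=0,1,\dots,\lceil H\ln(4/\varepsilon)\rceil$, test the law of $s_t$ with $\zeta=\varepsilon/72$, and play a minimizer of $\widehat{\operatorname{Err}}$ over $\Pi$ at time $t$. By (1), the gap is at most $\varepsilon$. The cost is $f_0$ times a polynomial in all parameters, including $d$. In particular, the instances of Theorem 1 are easy when $r=1$.

For longer reuse we set
$$\Lambda=\Big\lceil H\ln\frac4\varepsilon\Big\rceil,\quad \ell=\min\{r,\Lambda\},\quad\lambda=\frac\varepsilon8,\quad\zeta=\frac{\lambda}{180\cdot2^d},\quad\kappa=\frac{\varepsilon}{16H\Lambda},$$
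$$L=\Big\lceil\log_{4/3}\frac{10}\kappa\Big\rceil,\quad\delta_0=\frac{\delta}{4\Lambda\ell(\ell L)^d},\quad n_k=\Big\lceil\frac8\kappa\Big(4q\ell(\ell L)^{d-k}+\ln\frac1{\delta_0}\Big)\Big\rceil.$$

```
Algorithm 1
 1  𝒞 ← Π                                    (global set of candidates)
 2  for j = 0, …, ⌈Λ/ℓ⌉ − 1:
 3      run Shrink({empty tuple}); let Ω_j be the committed map
 4  output Ω_0, Ω_1, …, keeping the last one forever

    Shrink(𝒯):                                (𝒯 is a multiset of k-tuples)
 5      σ ← the nowhere-defined map
 6      for t = 0, …, ℓ − 1:
 7          D ← law of the state at time jℓ + t under Ω_0, …, Ω_{j−1}
                (ℓ steps each) followed by σ_0, …, σ_{t−1} (one step each)
 8          U ← n_k independent draws from D
 9          repeat L times:
10              𝒯′ ← the members of 𝒯 × U shattered by 𝒞
11              if 𝒯′ is nonempty: Shrink(𝒯′)
12          wherever σ(x) is undefined and some a is certified at x: σ(x) ← a
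13          σ_t ← σ, completed with action 0
14          Êrr ← Test(D);  𝒞 ← {π ∈ 𝒞 : Êrr(π) ≤ 18ζ}
15          if Êrr(σ_t) > 2λ: return
16      commit σ_{ℓ−1} and abort all pending calls
```

In line 12, an action $a$ is *certified* at $x$ if
$$\operatorname{sh}(\mathcal C^{x\to1-a},\mathcal T)\le\tfrac35|\mathcal T|.\tag{2}$$

A call builds its own map $\sigma$ one time step after another, and never revises an action. Later decisions therefore barely disturb the distributions already handled. If the map passes every test, it is good on the states that it generates itself. If it fails a test, a quarter of the tuples in $\mathcal T$ cease to be shattered. That is the progress the calling procedure needs in order to certify more actions. The recursion stops at depth $d$, because longer tuples are never shattered.

**Sample complexity.** Each call makes at most $\ell L$ nested calls, which accounts for the leading factor below.

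**Theorem 4.** *Let Assumptions A–C hold, let $\varepsilon,\delta\in(0,1)$ and $1\le r\le\infty$, and suppose that $e\le\zeta$. With probability at least $1-\delta$, Algorithm 1 returns a deterministic policy with reuse time $r$ and gap at most $\varepsilon$. It uses at most*
$$\Big(C\,\ell\,\ln\frac H\varepsilon\Big)^d\cdot\operatorname{poly}\Big(d,H,\bar S,\frac1\varepsilon,\ln\frac1\delta\Big)\cdot f\Big(\zeta,\frac{\delta_0}{4\bar S}\Big)$$
*samples, where the constant $C$ and the polynomial are universal.*

The condition $e\le\zeta$ always holds when $\alpha=\beta=0$. Fix $d$ and $\bar S$, take $\varepsilon=\delta=1/(300\bar S)$, and let $f$ be bounded by a polynomial of fixed degree. Theorems 1 and 4 then place the worst-case cost of learning a policy of options between $H^{d-o(1)}$ and $H^{d+O(1)}$. The additive constant does not depend on $d$.

## 5 Conclusion

An exact abstraction and easy blocks do not make reusable options easy to learn. In the worst case, each unit of VC dimension in any block multiplies the cost by about the reuse time. Replacing the options every $r$ steps interpolates between polynomial cost and $H^d$.

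The results have limits. Algorithm 1 assumes two actions, tolerates abstraction error only of order $2^{-d}\varepsilon$, and is not computationally efficient. The hard instances use thresholds of very high precision, as expected from the fact that no-regret methods scale with $\ln|\Pi|$. We leave open the exponent of an individual option class, and the cost of controllers with a few memory states under Assumption C.

# Appendices

## A Lower Bounds

Both constructions are deterministic machines with a finite set $Z$ of register values. The updates and rewards depend on a secret $w$, but $Z$ does not. Each $z\in Z$ has a visible part, which includes its block. The blocks are visited cyclically, one step each, whatever the actions are.

We turn such a machine into an MDP using a random decoder, as in Sekhari et al. (2021) and Jia et al. (2023). Let $\psi:\{1,\dots,N\}\to Z$ have fibres of equal size. A state consists of a visible part and a *tag* in $\{1,\dots,N\}$. When the machine enters $z$, the MDP shows the visible part of $z$ and a uniform tag from $\psi^{-1}(z)$. The tag determines $z$, so the process is Markov. States whose visible part does not match their tag are unreachable. They pay 1 and lead to a state of the next block that displays nothing. The family consists of all pairs $(w,\psi)$, and we draw a member uniformly.

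In both constructions, one map from states to actions earns reward 1 everywhere. Take the abstract model to be the cycle with one action, reward 1 and $\bar\gamma=\gamma$. Then $\tilde V=1\ge V^o$, with equality for that map. Also $\tilde h=h^o$ for every option. So the abstraction is admissible and $(0,0)$-realizable.

In the *ideal experiment*, the tags are instead independent and uniform. By Lemma 5 below, any interaction of bounded length is arbitrarily close to its ideal version when $N$ is large.

### Proof of Theorem 1

Let $m=\lceil\log_2(8dB^d)\rceil$, and let $c$ be the least odd integer that is at least $8\ln(8dBm)$. Since $d,B\le r$, we have $m=O(d\ln r)$ and $c=O(\ln r)$. For large enough $C$,
$$\bar S\,dBmc\le r/2.\tag{3}$$

**Passwords and thresholds.** Assign the coordinates $1,\dots,d$ to the blocks, giving $d_{\bar s}$ of them to block $\bar s$. Consider the complete $B$-ary tree of depth $d$. The secret assigns a *password* $w_u\in\{0,1\}^m$ to every non-root node $u$. Let $\theta_i$ be the concatenation, from left to right, of the passwords at depth $i$.

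A *point* is a pair $(i,v)$, where $v$ is a binary string shorter than $\theta_i$. A state displays either nothing or a point whose coordinate belongs to its block. A policy in $\Pi$ is given by reals $\xi_1,\dots,\xi_d$. It plays $\mathbb I(0.v1<\xi_i)$ at $(i,v)$, reading $0.v1$ in binary, and it plays 0 when nothing is displayed. Thus $\Pi_{\bar s}$ has VC dimension $d_{\bar s}$. Let $\pi^*$ have $\xi_i=0.\theta_i1$. If $v$ is a prefix of $\theta_i$, then $\pi^*$ plays the next bit of $\theta_i$ at $(i,v)$.

**The machine.** To *ask* a point is to display it at the next visit to its block. A *vote* asks a point $c$ times and takes the majority action.

A *challenge* of a node $u$ at depth $i$ starts with $v$ equal to the part of $\theta_i$ before $w_u$. It then repeats $m$ times the operation of voting on $(i,v)$ and appending the result to $v$. The challenge is *passed* if the appended bits spell $w_u$. Otherwise, its *witness* is the point of the first wrong vote.

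Time is divided into rounds of $r$ steps. A round keeps nothing from the previous one except the position on the cycle, and its first state displays nothing. It has two phases.

1. *Scan.* Start with $u$ at the root. Challenge the children of $u$ from left to right. At the first failure, replace $u$ by that child and repeat. Stop when $u$ is a leaf or all its children have been passed.
2. *Scoring.* If $u$ is not the root, ask its witness repeatedly until the round ends.

The reward is 0 if a point is asked during scoring and the action differs from that of $\pi^*$. It is 1 in all other cases. Hence $\pi^*$ always earns 1, and Assumptions A and C hold. By (3), the scan ends by step $r/2$. The witness is therefore asked at least $r/(2\bar S)-2\ge r/(4\bar S)$ times.

**The blocks are learnable.** Draw states from $\nu$ and play uniform actions. For $\pi\in\Pi_{\bar s}$, the set $\{(s,a):R(s,a)=0,\ a=\pi(s)\}$ has probability equal to half the suboptimality of $\pi$ from $\nu$. These sets have VC dimension at most $d$, because at most one action per state has reward 0. Return any $\pi$ whose set contains no sample; $\pi^*$ is one such policy. Fact 9 gives the stated $f$.

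**One password per round.** Fix $j$. Consider the training of the learner, followed by one round played by $\Omega_j$ from the block occupied at time $jr$. This *final round* has the same law as round $j$ of the returned policy. At most $B^d$ rounds are started in total, and we number them $1,2,\dots$. We work in the ideal experiment.

List the non-root nodes in post-order, so that subtrees are listed from left to right and children precede their parent. Let $K_n$ consist of the first $n$ nodes. This set is closed under taking descendants. Define a *modified experiment* in which, during round $n$, every challenge outside $K_{n-1}$ is declared failed. If such a challenge was in fact answered correctly, let its witness be its first point.

We claim that, in the modified experiment, the observations up to the end of the scan of round $n$ depend on the secret only through the passwords in $K_{n-1}$. We also claim that those up to the end of round $n$ depend only on the passwords in $K_n$. We argue by induction on $n$.

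Suppose that a node $u'$ is challenged in round $n$. Every node to its left at the same depth lies in the subtree of a left sibling of $u'$, or of a left sibling of an ancestor of $u'$. These siblings were passed in this round, so their subtrees lie in $K_{n-1}$. The initial string of the challenge is therefore determined by the passwords in $K_{n-1}$. Its later points depend only on that string and the actions. Its outcome depends only on the actions and those passwords. All rewards in the scan are 1, and all $Q^*$-values are $H$. This proves the first claim.

Now let $u$ be the node at which the scan stops, and suppose that it is not the root. Every node before $u$ in post-order lies in the subtree of a child of $u$, of a left sibling of $u$, or of a left sibling of an ancestor of $u$. All of these were passed. So all predecessors of $u$ lie in $K_{n-1}$, and $u\in K_n$. The witness, its rewards and its $Q^*$-values are determined by the earlier actions and the passwords in $K_n$. This proves the second claim.

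It follows that a challenge outside $K_{n-1}$ is answered correctly with probability $2^{-m}$. A round has at most $d$ such challenges, since each failure moves the scan one level down. The ideal and modified experiments coincide unless one of them is answered correctly, which has probability at most $dB^d2^{-m}\le1/8$. For $n\le B^d$, the set $K_{n-1}$ omits the last node in post-order, which is a child of the root. So, with probability at least $7/8$, the scan of the final round ends with a witness.

**The witness is a likely error.** In the final round, the option used at a point $x$ is fixed, because each block has a fixed predecessor on the cycle. Condition on the secret and on $\Omega_j$. Since the tags are independent, each answer at $x$ independently differs from $\pi^*$ with some probability $p(x)$. This probability is the same in both phases.

By Hoeffding's inequality, a vote at a point with $p(x)\le1/4$ is wrong with probability at most $\exp(-c/8)$. There are at most $dBm$ votes, so this happens for some vote with probability at most $1/8$. Hence, with probability at least $3/4$, there is a witness $x$ and it satisfies $p(x)>1/4$. The expected number of zero rewards in the final round is at least
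$$\frac34\cdot\frac14\cdot\frac r{4\bar S}=\frac{3r}{64\bar S}.$$

By Lemma 5, this expectation is at least $r/(32\bar S)$ in the real experiment, for a large $N$ that depends on neither $j$ nor the learner. Summing over $j$ gives
$$\mathbb E\operatorname{gap}\ge\frac1H\sum_{j\ge0}\gamma^{(j+1)r}\frac r{32\bar S}=\frac{\gamma^r}{32\bar S}\cdot\frac{r/H}{1-\gamma^r}\ge\frac1{128\bar S}.$$
The last step uses $1-\gamma^r\le r/H$ and $\gamma^r\ge(1-1/H)^H\ge1/4$. Some member of the family attains at least this average. ∎

### Proof of Theorem 2

**The machine.** The secret $w$ and the actions are words of length $n+1$ over an alphabet of size $P$. The *level* of an action is the length of its longest common prefix with $w$. The machine has a register $b\in\{0,\dots,n\}$, initially 0, and it alternates between two blocks, starting with a question.

- A *question* state displays nothing. It pays 1 if the level of the action exceeds $b$, and 0 otherwise.
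- The following *hint* state displays $w_1\cdots w_{b+1}$ and pays 1. The register then becomes the maximum of $b$ and the level of the answer, capped at $n$.

Playing $w$ always earns 1, so Assumption A holds.

**The blocks are learnable.** Only the question block requires learning. Run $\lceil\ln(1/\delta)/\zeta\rceil$ episodes of that block, and return a constant action that extends the longest hint seen at the exit. This action fails only when $b$ exceeds all sampled values. With probability at least $1-\delta$, that event has $\nu$-probability at most $\zeta$.

**The last letter stays unknown.** We work in the ideal experiment. Modify training by capping the level of the $i$-th answer at $i-1$. By induction, the observations before answer $i+1$ then depend on the secret only through $w_1,\dots,w_i$. The cap matters only if, for some $i$, answer $i$ has the correct $i$-th letter. This has probability at most $n/P$.

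The controller returned in the modified experiment is independent of $w_{n+1}$. For each of its $k$ maps, draw in advance the answers it will give at its successive uses in the question block. Given the controller, these form $k$ independent i.i.d. sequences. For a fixed $t$, the probability that one of the first $t$ terms of some sequence equals $w$ is at most $kt/P$. Outside this event, any of the first $t$ answers earns 0 if its level is at most that of an earlier answer.

**Repeated maps fail.** In each sequence, pair the first term with the second, the third with the fourth, and so on. Call a pair *bad* if its second level is at most its first. When the controller opens a pair, both terms are still unobserved. By symmetry, the pair is bad with conditional probability at least $1/2$.

During $t$ questions, at least $t/2$ pairs are opened and at most $k$ are left incomplete. Each completed bad pair causes a zero reward. So the expected number $F(t)$ of zero rewards in the first $t$ questions satisfies $F(t)\ge t/4-k-o(1)$. By Lemma 5, the same holds in the real experiment. For fixed $t$, the error term vanishes uniformly over learners as $P$ and then $N$ grow.

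Questions occur at even times. With $\rho=\gamma^2$, the expected value loss is $(1-\rho)\sum_{t\ge1}\rho^{t-1}F(t)$, and
$$(1-\rho)\sum_{t>4k}\rho^{t-1}\Big(\frac t4-k\Big)=\frac{\gamma^{8k}H}{4(1+\gamma)}>\frac{\gamma^{8k}H}8.$$
Since the inequality is strict, we may truncate the sum and then choose $P$ and $N$ large enough. ∎

**Lemma 5.** *If an interaction displays at most $n$ states, then the joint law of the secret, the learner's coins and the interaction is within total variation $n^2|Z|/N$ of its ideal version.*

*Proof.* Condition on the secret, the coins and a past with distinct tags, including its register values. Then $\psi$ is uniform among the maps with equal fibres that take the required values on the seen tags. The next tag is an old one with probability at most $n|Z|/N$. Otherwise, by symmetry, it is uniform on the unseen tags. Both statements also hold in the ideal experiment. So the two next tags can be coupled to be equal and new, except with probability $n|Z|/N$. Summing over the steps gives the claim. ∎

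## B Sample Complexity of Algorithm 1

The main proof comes first. Lemma 6 shows that certification generalizes from $U$ to $D$, and Lemma 7 shows that every unsuccessful call makes progress. The proof of Lemma 3 follows them.

### Proof of Theorem 4

**Counting calls.** A call has *depth* $k$ if its tuples have length $k$. No call has depth above $d$. Let $c_k$ be the largest possible number of iterations of line 6 in a call of depth $k$, including nested calls. Then $c_d\le\ell$ and $c_k\le\ell(1+Lc_{k+1})$. Since $\ell L\ge2$,
$$c_k\le2\ell(\ell L)^{d-k}.\tag{4}$$
The whole run thus has at most $2\Lambda\ell(\ell L)^d=\delta/(2\delta_0)$ iterations.

**The good event.** Let $G$ be the event that, in every iteration:

- (G1) the estimate in line 14 is accurate to $18\zeta$ on $\Pi\cup\{\sigma_t\}$;
- (G2) if the set of states with no certified action at line 12 has frequency at most $\kappa/2$ in $U$, then it has $D$-probability at most $\kappa$.

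By Lemmas 3 and 6 and a union bound, $G$ has probability at least $1-\delta$. We assume $G$ for the correctness argument.

**Some call commits.** Since $\operatorname{Err}_D(\pi^*)=0$, (G1) keeps $\pi^*$ in $\mathcal C$. If the outermost call returned at line 15, Lemma 7 would show that $\mathcal C$ does not shatter the empty tuple. This is impossible because $\mathcal C$ is nonempty. So, for each $j$, some call commits.

**The committed map is good.** In the committing call, let $D_t$ be the distribution of iteration $t$. Every test of this call was passed, so
$$\operatorname{Err}_{D_t}(\sigma_t)\le2\lambda+18\zeta\le3\lambda.$$
The committed map agrees with $\sigma_t$ wherever $\sigma$ was defined at iteration $t$. By Lemma 7, the remaining states have $D_t$-probability at most $\kappa$. We can therefore couple the trajectories of the committed map and of the sequence $\sigma_0,\dots,\sigma_{\ell-1}$ so that they differ with probability at most $\ell\kappa$. Under the returned policy, every time $t<\Lambda$ then satisfies
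$$\mathbb E\Delta(s_t,a_t)\le3\lambda+H\ell\kappa\le7\varepsilon/16.$$
Since $\gamma^\Lambda\le\varepsilon/4$, (1) bounds the gap by $\varepsilon$.

Each $\Omega_j$ is a map on states, and hence a policy of options. If $r\le\Lambda$, each is used for $r$ steps. If $r>\Lambda$, there is only one. In both cases the output has reuse time $r$.

**Counting samples.** For each $j$ there are at most $(\ell L)^k$ calls of depth $k$. The number of episodes is therefore at most
$$\Lambda\sum_{k=0}^d(\ell L)^k\,\ell\,(n_k+q)=O\Big(\Lambda(d+1)\ell\,(\ell L)^d\,\frac{q\ell+\ln(1/\delta_0)}\kappa\Big).$$
The number of samples is larger by a factor $O(\Lambda+H\ln(H/\zeta))$. We have $L=O(\ln(H/\varepsilon))$. Moreover, $q$ is at most $4^df_0$ times a universal polynomial in $d,H,\bar S,1/\varepsilon$ and $\ln(1/\delta)$. This gives the stated bound. ∎

The set $\mathcal C$ in line 12 depends on $U$. We control this dependence by a description-length argument, in the manner of Dwork et al. (2015).

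**Lemma 6.** *For each draw of $U$, (G2) fails with probability at most $\delta_0$.*

*Proof.* Reserve an independent random seed for each successive call of Test. The seed contains the coins of that call and the randomness of the environment in its $q$ episodes. Condition on everything before $U$ is drawn, and on all these seeds. The sample $U$ is still i.i.d. from $D$, and $\mathcal T$ and $\Omega_0,\dots,\Omega_{j-1}$ are fixed.

The output of a later Test, for the same $j$, is now determined by its position in the sequence of calls, its index $t<\ell$, and the actions taken at times $j\ell,\dots,j\ell+t-1$ in its episodes. For each position this leaves at most $\ell2^{q\ell}$ possibilities. By (4), at most $2(\ell L)^{d-k}$ tests occur between lines 8 and 12 of a call of depth $k$. So $\mathcal C$ at line 12 belongs to a list that does not depend on $U$ and has size at most
$$(1+\ell2^{q\ell})^{2(\ell L)^{d-k}}\le\exp\big(4q\ell(\ell L)^{d-k}\big).$$
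Each class on the list determines a set of states with no certified action. By the Chernoff bound, a fixed set of probability above $\kappa$ has frequency at most $\kappa/2$ with probability at most $\exp(-n_k\kappa/8)$. A union bound and the choice of $n_k$ complete the proof. ∎

**Lemma 7.** *On $G$, every call $\mathrm{Shrink}(\mathcal T)$ has the following properties.*

1. *After each execution of line 12, $\sigma$ is undefined with $D$-probability at most $\kappa$.*
2. *If the call returns at line 15, then $\operatorname{sh}(\mathcal C,\mathcal T)\le\frac34|\mathcal T|$.*

*Proof.* We use downward induction on the depth $k$. The class $\mathcal C$ only shrinks. Hence unshattered tuples stay unshattered, and certified actions stay certified.

*First property.* When line 12 is reached, all nested calls have returned. By the second property at depth $k+1$,
$$\operatorname{sh}(\mathcal C,\mathcal T\times U)\le(3/4)^L|\mathcal T||U|\le\kappa|\mathcal T||U|/10.$$
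For $k=d$ this holds because the left side is zero.

Suppose that no action is certified at $x$. By (2), more than $|\mathcal T|/5$ tuples are shattered by both $\mathcal C^{x\to0}$ and $\mathcal C^{x\to1}$. Each such tuple, extended by $x$, is shattered by $\mathcal C$. These states therefore have frequency at most $\kappa/2$ in $U$, and (G2) applies.

*Second property.* If the call returns, (G1) gives $\operatorname{Err}_D(\sigma_t)>2\lambda-18\zeta$. The states where $\sigma$ is undefined contribute at most $H\kappa\le\lambda/2$. Since $18\zeta\le\lambda/10$,
$$\sum_{x\in\operatorname{dom}\sigma}D(x)\,\Delta(x,\sigma(x))\ge\lambda.$$
Let $D^\dagger$ be the probability distribution proportional to these summands. After line 14, every $\pi\in\mathcal C$ has $\operatorname{Err}_D(\pi)\le36\zeta$. Since $\Delta\ge0$,
$$\Pr_{x\sim D^\dagger}[\pi(x)=\sigma(x)]\le36\zeta/\lambda=2^{-d}/5.$$

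Take a tuple of $\mathcal T$ that is still shattered, and choose $2^k$ members of $\mathcal C$ that shatter it. With $D^\dagger$-probability at least $4/5$, all of them play $1-\sigma(x)$ at $x$. In that case $\mathcal C^{x\to1-\sigma(x)}$ shatters the tuple. Summing over the tuples, and using that $\sigma(x)$ is certified,
$$\tfrac45\operatorname{sh}(\mathcal C,\mathcal T)\le\mathbb E_{x\sim D^\dagger}\operatorname{sh}\big(\mathcal C^{x\to1-\sigma(x)},\mathcal T\big)\le\tfrac35|\mathcal T|.$$
This is the second property. ∎

### Proof of Lemma 3

Let $W$ be the function of Lemma 8 below, which is computed from the abstraction. For a state $s$ in block $\bar s$, define
$$F^o(s)=V^o(s)+\mathbb E\big[\gamma^\tau W(\bar s\,\phi(s_\tau))\big]\in[0,H].$$
Every exit state is an entry state of the next block. Lemma 8 and identity (5) therefore give $|\max_oF^o(s)-V^*(s)|\le e\le\zeta$. Maximizing $F^o$ is an MDP problem, so one option attains the maximum at all states of the block.

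**Learning the continuation.** Let $D'$ be the law of the next state when $x\sim D$ and the action is uniform. Start one realizer for each block $\bar s$, with payoffs $W(\bar s\,\cdot)$. Draw states from $D'$, and hand each episode to the realizer of the block in which it lands.

By the Chernoff bound, $O\big(\frac{H\bar S}\zeta(f_0+\ln\frac{2\bar S}{\delta_0})\big)$ episodes supply $f_0$ starts to every block of probability at least $\zeta/(H\bar S)$, except with probability $\delta_0/4$. The realizers of these blocks all succeed, except with probability $\delta_0/4$. Use arbitrary options in the other blocks, whose total probability is at most $\zeta/H$. The resulting options satisfy
$$\mathbb E_{s\sim D'}|F^o(s)-V^*(s)|\le3\zeta.$$

**Estimation.** Collect $n$ further episodes. In episode $i$, draw $x_i\sim D$, play a uniform action $a_i$, and run the learned option from the next state. Let $Y_i\in[0,H]$ be the discounted return from $x_i$, including the exit payoff, truncated after $\lceil H\ln(H/\zeta)\rceil$ steps. Truncation changes its conditional mean by at most $\zeta$. Thus
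$$\mathbb E[Y_i\mid x_i,a_i]=Q^*(x_i,a_i)+b(x_i,a_i),\qquad\mathbb E|b(x_i,a_i)|\le4\zeta.$$

Define $\hat J(\pi)=\frac2n\sum_iY_i\,\mathbb I(a_i=\pi(x_i))$ and $J(\pi)=\mathbb E_{x\sim D}Q^*(x,\pi(x))$. The bias of $\hat J(\pi)$ is at most $8\zeta$ for every $\pi$. The class $\Pi\cup\{\sigma\}$ has VC dimension at most $d+1$. By Fact 10, $n=O(H^2(d+\ln(2/\delta_0))/\zeta^2)$ gives $|\hat J-J|\le9\zeta$ on this class, except with probability $\delta_0/2$.

Since $\pi^*\in\Pi$, we have $\operatorname{Err}_D(\pi)=\max_{\pi'\in\Pi}J(\pi')-J(\pi)$. The function $\widehat{\operatorname{Err}}(\pi)=\max_{\pi'\in\Pi}\hat J(\pi')-\hat J(\pi)$ therefore has the required accuracy. ∎

**Lemma 8.** *Under Assumption A, the equations*
$$W(\bar s_p\bar s)=\max_{\bar a}\Big\{\tilde V_{\bar s_p\bar s\bar a}+H\sum_{\bar s'\ne\bar s}\tilde h_{\bar s_p\bar s\bar a}(\bar s')\,W(\bar s\bar s')\Big\}$$
*have a unique solution. It takes values in $[0,H]$, and $0\le W(\bar s_p\bar s)-V^*(s)\le e$ for all $s\in\mathcal E_{\bar s_p\bar s}$.*

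This is essentially the value bound of Cipollone et al. (2025). We prove the form that we use.

*Proof.* We have $H\sum_{\bar s'}\tilde h(\bar s')=\mathbb E\bar\gamma^\tau\le\gamma$ and $\tilde V+H\,\mathbb E\bar\gamma^\tau\le H$. So the right side is a contraction that preserves $[0,H]$. In the ground MDP,
$$V^*(s)=\max_o\big\{V^o(s)+\mathbb E[\gamma^\tau V^*(s_\tau)]\big\}.\tag{5}$$
Let $u$ and $v$ be the largest positive parts of $V^*(s)-W(\bar s_p\bar s)$ and $W(\bar s_p\bar s)-V^*(s)$, over all pairs and their entry states. Admissibility, applied to the maximizing option in (5), gives $u\le\gamma u$. Hence $u=0$. Substituting a realization of the maximizing abstract action into (5) gives $v\le\alpha H+\beta\bar SH^2+\gamma v$. Hence $v\le e$. ∎

### Other lemmas

We used two standard results on classes of VC dimension at most $d$.

**Fact 9** (Blumer et al., 1989). *With probability at least $1-\delta$, an i.i.d. sample of size $O\big((d\ln\frac2\zeta+\ln\frac2\delta)/\zeta\big)$ meets every set in the class that has probability at least $\zeta$.*

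**Fact 10** (from the VC bound on Rademacher averages, contraction and bounded differences; see Vershynin, 2018). *Let $(x_i,a_i,Y_i)$, $i\le n$, be i.i.d. with $a_i\in\{0,1\}$ and $Y_i\in[0,H]$. With probability at least $1-\delta$, for all $\pi$ in the class, the empirical mean of $Y_i\,\mathbb I(a_i=\pi(x_i))$ is within $O\big(H\sqrt{(d+\ln(2/\delta))/n}\big)$ of its expectation.*
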